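# WHAT CAUCHY FEATURES CAPTURE IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of Cauchy kernels are used as trial functions for linear PDEs, with poles on a tensor grid whose size is exponential in the dimension $d$. We ask how much of a given function can be captured by polynomially many features with unrestricted poles and coefficients. For functions of additive statistics on the cube, we find the exact answer. With $d^k\ll m\ll d^{k+1}$ features, the optimal squared error converges to a Hermite tail: dependence on the coordinate mean is free, and the other statistics are recovered through total degree $k$. A fixed part of the tensor grid attains this limit. For separable targets, we determine the optimal error at every width from the singular values of one weighted Hankel operator, up to a constant factor in error and a fixed power of the width. Both losses are independent of dimension, and both are necessary. In particular, the fundamental heat and plate mode $\prod_j\sin x_j$ needs more than $1.2^d$ features for large $d$, at any fixed relative error below one.

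## 1 Introduction

Cauchy Feature Collocation (CFC) represents a solution by features $\prod_j(\xi_j-x_j)^{-1}$ and fits their coefficients by least squares (Anonymous, n.d.). Its approximation theorem uses a full tensor grid of poles, and its authors accordingly restrict the method to low dimension. This leaves open whether the obstacle is the grid or the features. We ask: **which part of a function of many variables can $d^k$ Cauchy features represent?**

Standard lower-bound arguments do not answer this question. Counting parameters says nothing about an individual target. Correlation with a single feature says little, because poles may merge while coefficients diverge and cancel. Ranks across a partition of the coordinates also fail, since the heat mode $\prod_j\sin x_j$ has rank one across every partition.

We instead split each coordinate in two. In suitable pole coordinates, the Gram kernel of the Cauchy features on an interval is the square of another positive definite kernel. This gives an isometry from $L^2$ of the cube into Hilbert–Schmidt operators under which every feature has rank one. An isometry loses no constant per coordinate, so it remains useful as $d\to\infty$.

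Our first result is an exact error law for functions of additive statistics. For example, $\operatorname{sign}(\sum_jx_j)$ is recovered by any width tending to infinity. For $\operatorname{sign}(|\boldsymbol x|^2-d/3)$, the optimal squared error tends to $1$ if $m\ll d$, and to $1-2/\pi$ throughout $d\ll m\ll d^3$.

Our second result covers every separable target, dimension and width. It shows that a sparse grid of univariate rational approximants is polynomially optimal among all pole configurations. It also identifies the exponential cost of dimension with an entropy, up to an absolute factor.

## 2 Related Work

**Cauchy networks.** Li et al. (2025) and Zhang et al. (2026) prove approximation theorems for product features with free poles, and Anonymous (n.d.) proves geometric rates for fixed circular poles. These are upper bounds at fixed $d$. We know of no earlier lower bound for this dictionary that grows with $d$ for an explicit target at fixed error. The ridge version of the Cauchy activation is a different model and is not treated here.

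**Hankel operators and rational approximation.** Adamyan et al. (1971) express univariate meromorphic approximation errors in the uniform norm as Hankel singular values. The closest antecedent of our isometry is the weighted Hankel operator of Glover et al. (1991); see also Abusaksaka & Partington (2017). Its singular-value tail bounds rational approximation errors from below in the Hardy space of a half-plane. Baratchart et al. (2016) give other univariate lower bounds. We construct an operator of Glover's type for Lebesgue measure on a box and, for separable targets, prove a converse uniform in dimension. The converse uses Pekarskii's (1985) direct theorem and the Borsuk–Ulam argument for Blaschke products of Fisher & Micchelli (1980).

**Rank bounds in quantum optics.** A beam splitter sends coherent states to product states, so Schmidt rank bounds the length of a coherent superposition (Vogel & Sperling, 2014). Our splitting is modeled on this idea. Cottier & Chabaud (2026) and Reardon-Smith (2026) use Hankel-type matrices to bound coherent state rank. Wei et al. (2026) use entropy to prove exponential lower bounds on the approximate Gaussian rank of tensor powers. The lower bound in Corollary 4.3 is the Cauchy counterpart of their result. Theorems 4.1 and 4.2 also supply matching upper bounds, exactly in the first case and polynomially in the second.

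**Approximation in high dimension.** Ghorbani et al. (2021) find a polynomial-degree staircase for networks with random, frozen first-layer weights. Our staircase holds for the infimum over all parameters, and its grading ignores one statistic entirely. Depth-separation theorems (Eldan & Shamir, 2016; Venturi et al., 2022) give lower bounds for ridge networks rather than limiting errors. We also use the Hermite limit of symmetric statistics (Rubin & Vitale, 1980), sparse grids (Smolyak, 1963), and tail comparison by independent copies (Kwapień & Woyczyński, 1992).

## 3 A Hankel Isometry for Cauchy Features

**Features and errors.** Let $L^2_d$ be the complex $L^2$ space of the uniform probability measure on $[-1,1]^d$. Define

$$\Sigma_m=\Big\{\sum_{r=1}^m c_r\prod_{j=1}^d(\xi_{r,j}-x_j)^{-1}:\ c_r\in\mathbb C,\ \xi_{r,j}\notin[-1,1]\Big\},\qquad E_m(f)=\operatorname{dist}(f,\Sigma_m).$$

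We allow $\xi=\infty$, meaning the factor $1$. This does not change the closure $\overline\Sigma_m$. The real CFC model with $m$ features lies in $\Sigma_{2m+1}$. Conversely, taking real parts does not increase the error for a real target.

**Pole coordinates.** The map $\xi=\coth u$ is a bijection from the strip $|\operatorname{Im}u|<\pi/2$ onto the admissible poles. Put

$$k_u(x)=(\cosh u-x\sinh u)^{-1},\qquad w(s)=\tfrac\pi4\operatorname{sech}^2(\pi s/2).$$

Then

$$\langle k_u,k_v\rangle=\frac{u-\bar v}{\sinh(u-\bar v)}=\int_{\mathbb R}e^{\mathrm i(u-\bar v)s}w(s)\,ds. \tag{1}$$

Hence $k_u\mapsto e^{\mathrm ius}$ extends to a unitary map $U:L^2_1\to L^2(w)$.

**Splitting a coordinate.** The logistic density $w$ is infinitely divisible (Pitman & Yor, 2003). Let $\omega$ be the even probability density with $\omega*\omega=w$, and set

$$(\mathcal Hg)(s,t)=(Ug)(s+t)\ \in\ L^2(\omega)\otimes L^2(\omega). \tag{2}$$

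In dimension $d$, apply $\mathcal H$ to each coordinate and group the variables as $\boldsymbol s$ and $\boldsymbol t$. We regard $\mathcal Hf$ as a Hilbert–Schmidt kernel on $L^2(\omega^{\otimes d})$. Write $\lambda_1(f)\ge\lambda_2(f)\ge\cdots$ for its squared singular values and

$$\tau_m(f)^2=\sum_{i>m}\lambda_i(f).$$

**Proposition 3.1** (Features have rank one). *The map $\mathcal H$ is an isometry, and $\operatorname{rank}\mathcal HT\le m$ for $T\in\overline\Sigma_m$. Consequently, for every such $T$, every $f\in L^2_d$ and every Hilbert–Schmidt kernel $Y$,*

$$E_m(f)\ge\tau_m(f),\qquad |\langle T,\mathcal H^*Y\rangle|\le\sqrt m\,\|T\|\,\|Y\|_{\rm op}. \tag{3}$$

## 4 Optimal Errors in High Dimension

We treat additive statistics first and separable targets second. All proofs are in Appendix A.

**Additive statistics.** Let $h_0,\dots,h_q\in L^2_1$ be real, orthonormal and of mean zero, with $h_0(x)=\sqrt3\,x$. Let $F:\mathbb R^{q+1}\to\mathbb C$ be bounded, Borel and continuous almost everywhere. Put

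$$Z_i=d^{-1/2}\sum_{j=1}^d h_i(x_j),\qquad f_d=F(Z_0,\dots,Z_q).$$

Any finite list of centered statistics $d^{-1/2}\sum_jh(x_j)$ reduces to this form by orthonormalization. Let $\widehat F(\alpha)$, for $\alpha\in\mathbb N_0^{q+1}$, be the coefficients of $F$ in the orthonormal Hermite basis of the standard Gaussian measure. Define

$$e_k(F)=\sum_{\alpha_1+\dots+\alpha_q>k}|\widehat F(\alpha)|^2 .$$

The index $\alpha_0$ is unrestricted in this sum.

For the upper bound, take $R+1$ equispaced poles on the circle $|\xi|=\rho>1$. Let $\mathcal G_{k,R,\rho}$ be the span of the tensor-grid features whose poles coincide in all but at most $k$ coordinates. There are at most $(R+1)^{k+1}d^k$ such features.

**Theorem 4.1** (Exact error at polynomial width). *Fix an integer $k\ge0$.*

1. *If $m_d=o(d^{k+1})$, then $\liminf_{d}E_{m_d}(f_d)^2\ge e_k(F)$.*
2. *For every $\varepsilon>0$ and all sufficiently large $R$,*
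$$\limsup_{d\to\infty}\ \limsup_{\rho\to\infty}\ \operatorname{dist}(f_d,\mathcal G_{k,R,\rho})^2\le e_k(F)+\varepsilon .$$

*In particular, if $m_d/d^k\to\infty$ and $m_d/d^{k+1}\to0$, then*

$$\lim_{d\to\infty}E_{m_d}(f_d)^2=e_k(F). \tag{4}$$

Each Hermite degree in $Z_1,\dots,Z_q$ costs a factor $d$, however smooth or rough the $h_i$ are. The mean is exceptional because $x$ is tangent to the curve of kernels at the constant function, so moving all poles together generates functions of $Z_0$. The space $\mathcal G_{k,R,\rho}$ involves neither $F$ nor the $h_i$. In this regime, training the poles therefore does not improve the limiting error.

**Separable targets.** If $f=\prod_jg_j(x_j)$, the squared singular values of $\mathcal Hf$ are the products $\prod_j\lambda_{i_j}(g_j)$. Thus $\tau_m(f)$ is determined by $d$ univariate spectra.

**Theorem 4.2** (Dimension-free characterization). *There is an absolute integer $C$ such that, for all $d,m\ge1$ and all $f=\prod_jg_j(x_j)$ with $g_j\in L^2_1$,*

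$$\tau_m(f)\le E_m(f),\qquad E_{m^C}(f)\le C\,\tau_m(f). \tag{5}$$

*If $a,b\ge1$ are such that $E_{\lfloor m^a\rfloor}(f)\le b\,\tau_m(f)$ for all such $d,m,f$, then $a\ge16/5$ and $b^2\ge16/5$.*

No smoothness is assumed. The approximant is a linear combination of products of univariate rational approximants to the $g_j$.

For a unit vector $g\in L_1^2$, define

$$\operatorname{Ent}(g)=\sum_i\lambda_i(g)\log\frac1{\lambda_i(g)}\in[0,\infty],\qquad N_d(\varepsilon)=\min\{m:E_m(g^{\otimes d})\le\varepsilon\}.$$

**Corollary 4.3** (The cost of a coordinate). *For every $0<\varepsilon<1$,*

$$\operatorname{Ent}(g)\le\liminf_{d\to\infty}\frac{\log N_d(\varepsilon)}d\le\limsup_{d\to\infty}\frac{\log N_d(\varepsilon)}d\le C\operatorname{Ent}(g).$$

*Moreover, $\operatorname{Ent}(g)=0$ exactly when $g\in\Sigma_1$.*

So a tensor power is either a single feature or needs exponentially many.

## 5 Examples

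Let $p(x)=\frac{\sqrt5}2(3x^2-1)$ and $e(s)=\sqrt6\,s$. These are unit vectors of mean zero in $L^2_1$ and $L^2(\omega)$, respectively. Differentiating $Uk_u=e^{\mathrm ius}$ at $u=0$ gives $U1=1$, $Ux=\mathrm is$ and $Up=\frac{\sqrt5}4(1-3s^2)$. Hence

$$\mathcal Hx=\mathrm i(s+t),\qquad \mathcal Hp=\beta\otimes1+1\otimes\beta-\tfrac{\sqrt5}4\,e\otimes e, \tag{6}$$

where $\beta(s)=\frac{\sqrt5}4(\frac12-3s^2)$.

### 5.1 Half-spaces, balls and monomials

The squared Hermite coefficients of the sign function vanish in even degrees. They equal $2/\pi$ in degree one and $1/(3\pi)$ in degree three. Theorem 4.1 with $h_1=p$ gives the following limits of $E_m^2$.

| Target | $1\ll m\ll d$ | $d\ll m\ll d^3$ | $d^3\ll m\ll d^5$ |
|---|---|---|---|
| $\operatorname{sign}\sum_jx_j$ | $0$ | $0$ | $0$ |
| $\operatorname{sign}\sum_j(x_j^2-1/3)$ | $1$ | $1-2/\pi$ | $1-7/(3\pi)$ |

By (6), $\mathcal Hx$ has rank two with equal singular values. For $f=x_1\cdots x_d$, it follows that

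$$E_m(f)^2\ge(1-m2^{-d})\|f\|^2 .$$

Since $x\in\overline\Sigma_2$, we also have $E_{2^d}(f)=0$. Thus the full grid with two poles per axis is exactly as large as necessary for arbitrary accuracy.

### 5.2 Heat and plate equations

On $[0,\pi]^d$, the function $u^\star=\prod_j\sin x_j$ solves $\Delta^2u=d^2u^\star$ with $u=\Delta u=0$ on the boundary. Also, $e^{-0.2dt}u^\star$ solves $u_t=0.2\Delta u$. These extend the leading modes of the two CFC benchmarks to dimension $d$.

**Corollary 5.1.** *Let $T_d$ be any sum of at most $1.2^d$ Cauchy features on $[0,\pi]^d$. Then*

$$\liminf_{d\to\infty}\frac{\|T_d-u^\star\|}{\|u^\star\|}\ge1,\qquad \liminf_{d\to\infty}\frac{\|\Delta^2T_d-d^2u^\star\|}{\|d^2u^\star\|}\ge1 .$$

Both the field error and the plate residual are asymptotically no better than those of the zero function. A space–time feature restricts to a spatial feature, so the first bound also applies to the heat solution at each fixed time.

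## 6 Discussion and Conclusion

For functions of additive statistics, the obstacle in high dimension is the grid: a polynomial part of it reaches any fixed accuracy. For the heat and plate modes, the obstacle is the features, and no choice of poles or fitting rule removes it.

We have not determined the error in the windows $m\asymp d^k$ or the best exponent in (5), and our value of $C$ is large. The upper bounds concern approximation. They allow merging or distant poles and do not assert that collocation recovers the approximant stably.

## References

A. B. Abusaksaka and J. R. Partington. Diffusive systems and weighted Hankel operators. arXiv:1704.00518, 2017.

V. M. Adamyan, D. Z. Arov, and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.*, 15:31–73, 1971.

Anonymous. Cauchy activations for direct solution of linear PDEs. Manuscript under review, n.d.

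L. Baratchart, S. Chevillard, and T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. *J. Approx. Theory*, 206, 2016.

F. Cottier and U. Chabaud. Lower bounds on coherent state rank. arXiv:2604.00766, 2026.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 47:789–801, 1980.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49:1029–1054, 2021.

K. Glover, J. Lam, and J. R. Partington. Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In *Progress in Approximation Theory*, pp. 405–440. Academic Press, 1991.

S. Kwapień and W. A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.

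X. Li, Z. Xia, and H. Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

A. A. Pekarskii. Classes of analytic functions determined by best rational approximations in $H_p$. *Mat. Sb.*, 127(169):3–20, 1985.

J. Pitman and M. Yor. Infinitely divisible laws associated with hyperbolic functions. *Canad. J. Math.*, 55:292–330, 2003.

O. Reardon-Smith. Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699, 2026.

H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Ann. Statist.*, 8:165–170, 1980.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 148:1042–1045, 1963.

L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *J. Mach. Learn. Res.*, 23, 2022.

W. Vogel and J. Sperling. Unified quantification of nonclassicality and entanglement. *Phys. Rev. A*, 89:052302, 2014.

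F. Wei, K.-W. Wu, Z. Liu, and Z.-W. Liu. Robust exponential lower bounds for fermionic and bosonic Gaussian ranks. arXiv:2610.02172, 2026.

H.-K. Zhang, X. Li, S. Yang, and Z. Xia. CauchyNet: Compact and data-efficient learning using holomorphic activation functions. *ICML*, 2026.

## A Proofs

The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### A.1 Proof of the isometry (Proposition 3.1)

**The unitary $U$.** For real $u,v$,

$$\frac{d}{dx}\log\frac{k_u(x)}{k_v(x)}=\sinh(u-v)\,k_u(x)k_v(x),\qquad k_u(\pm1)=e^{\pm u}.$$

Integrating gives the first equality in (1). The second is the characteristic function of the logistic law. Both extend analytically to the strip. The closed span of the $k_u$ contains all polynomials, and the exponentials are total in $L^2(w)$. So $U$ is unitary.

**The density $\omega$.** The probability density $\kappa(s)\propto|\Gamma(\frac14+\mathrm is)|^2$ has characteristic function $\operatorname{sech}^{1/2}(t/2)$ (Pitman & Yor, 2003). Let $Y_0,Y_1,\dots$ be independent with this density. Since $\prod_{l\ge1}\operatorname{sech}(t/2^l)=t/\sinh t$, the density of $\sum_{l\ge0}2^{-l}Y_l$ is $\omega$.

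Write $\omega=\kappa*\eta$, where $\eta$ is the law of the sum over $l\ge1$. For $|b|<2\pi$,

$$\int e^{by}\,d\eta(y)\le\prod_{l\ge1}\cos^{-1/2}(b/2^{l+1})<\infty .$$

Stirling's formula gives $\kappa(s)\asymp(1+|s|)^{-1/2}e^{-\pi|s|}$. Therefore $\kappa(s-y)/\kappa(s)$ and its reciprocal are both $\lesssim(1+|y|)^{1/2}e^{\pi|y|}$. Integrating against $\eta$ yields

$$\omega\asymp\kappa,\qquad\text{and hence}\qquad w\asymp\kappa*\kappa. \tag{7}$$

**Rank.** The identity $\omega*\omega=w$ says that (2) is an isometry, and tensor powers of isometries are isometries. Since $\mathcal Hk_u=e^{\mathrm ius}\otimes e^{\mathrm iut}$, every product feature has rank one. Rank at most $m$ is preserved under limits.

The first inequality in (3) now follows from the Eckart–Young theorem. For the second, the trace norm of $\mathcal HT$ is at most $\sqrt m\,\|T\|$. ∎

### A.2 Proof of the exact error law (Theorem 4.1)

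**Symmetric sums.** Let $g_1,\dots,g_n$ be square-integrable functions of mean zero on a probability space. Let $\boldsymbol j$ range over $n$-tuples of distinct indices in $\{1,\dots,d\}$. On the $d$-fold product space,

$$\Big\|\sum_{\boldsymbol j}c_{\boldsymbol j}\prod_{i}g_i(x_{j_i})\Big\|\le\sqrt{n!}\,\|c\|_{\ell^2}\prod_i\|g_i\|. \tag{8}$$

Indeed, terms with different index sets are orthogonal, and each set has $n!$ orderings. Define

$$\mathcal S(g_1,\dots,g_n)=d^{-n/2}\sum_{\boldsymbol j}\prod_ig_i(x_{j_i}).$$

By (8), this multilinear map is bounded uniformly in $d$. We may therefore replace its arguments by nearby functions of mean zero, with an error that is small uniformly in $d$.

**The Hermite limit.** For $|\alpha|=n$, let $P_\alpha$ be $(\alpha!)^{-1/2}\mathcal S$ evaluated on $\alpha_i$ copies of each $h_i$. The $P_\alpha$ are orthogonal. With $(d)_n=d(d-1)\cdots(d-n+1)$, their squared norms are $(d)_n/d^n$, which are at most one and tend to one.

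Suppose first that $F(z)=e^{\mathrm i\theta\cdot z}$, and put $\chi=\exp(\mathrm i\sum_i\theta_ih_i/\sqrt d)$. Then

$$\langle f_d,P_\alpha\rangle=\frac{(d)_n}{d^{n/2}\sqrt{\alpha!}}\,\langle\chi,1\rangle^{d-n}\prod_i\langle\chi,h_i\rangle^{\alpha_i}\ \longrightarrow\ \frac{e^{-|\theta|^2/2}(\mathrm i\theta)^\alpha}{\sqrt{\alpha!}}=\widehat F(\alpha).$$

Finite sums $F_0$ of such exponentials are dense in Gaussian $L^2$. By the central limit theorem, $\|(F-F_0)(Z)\|$ converges to the Gaussian norm of $F-F_0$. Hence, for every admissible $F$,

$$\langle f_d,P_\alpha\rangle\to\widehat F(\alpha),\qquad \|f_d\|^2\to\sum_\alpha|\widehat F(\alpha)|^2. \tag{9}$$

**Part 1.** Let $\mathcal M\subset L_1^2$ be the span of the functions $\mathcal H^*(a\otimes b)$, where $a,b\in L^2(\omega)$ have mean zero. Its members have mean zero because $\mathcal H1=1\otimes1$.

If $g\perp\mathcal M$, then $(Ug)(s+t)$ is almost everywhere a function of $s$ plus a function of $t$, both in $L^2(\omega)$. All these functions are locally integrable by (7). Applying $\partial_s\partial_t$ in the sense of distributions shows that $Ug$ is affine. Since $U1=1$ and $Ux=\mathrm is$, the function $g$ is affine. It follows that

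$$h_1,\dots,h_q\in\overline{\mathcal M}.$$

The range of $\mathcal H$ consists of symmetric kernels, so (6) also gives $h_0=\mathcal H^*(2\mathrm i\sqrt3\,s\otimes1)$.

Fix $\alpha$, and put $n=|\alpha|$ and $\ell=n-\alpha_0$. Up to an error that is arbitrarily small uniformly in $d$, the function $P_\alpha$ is a fixed finite linear combination of functions $\mathcal H^*Y$, where

$$Y=d^{-n/2}\sum_{\boldsymbol j}A_{\boldsymbol j}\otimes B_{\boldsymbol j},\qquad A_{\boldsymbol j}=\prod_{i\le n}a_i(s_{j_i}),\qquad B_{\boldsymbol j}=\prod_{i\le\ell}b_i(t_{j_i}).$$

Here the $a_i$ and $b_i$ have mean zero and do not depend on $d$.

For unit vectors $\varphi,\psi$, the dual form of (8) gives

$$\sum_{\boldsymbol j}|\langle A_{\boldsymbol j},\varphi\rangle|^2=O(1),\qquad \sum_{\boldsymbol j}|\langle B_{\boldsymbol j},\psi\rangle|^2=O(d^{\,n-\ell}).$$

The second bound holds because each $\ell$-tuple has at most $d^{\,n-\ell}$ extensions. By Cauchy–Schwarz, $\|Y\|_{\rm op}=O(d^{-\ell/2})$.

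Choose $T_d\in\Sigma_{m_d}$ with $\|f_d-T_d\|\le E_{m_d}(f_d)+1/d$. Their norms are bounded. If $\ell\ge k+1$, then (3) gives

$$\langle T_d,\mathcal H^*Y\rangle=O\big(\sqrt{m_d/d^{\ell}}\,\big)\to0 .$$

Thus $\langle T_d,P_\alpha\rangle\to0$ whenever $\alpha_1+\dots+\alpha_q>k$. Apply Bessel's inequality to $f_d-T_d$ over any finite set of these $\alpha$, and use (9). Enlarging the set proves Part 1.

**Part 2.** For a finite set $\Lambda$ of indices, (9) gives

$$\Big\|f_d-\sum_{\alpha\in\Lambda}\widehat F(\alpha)P_\alpha\Big\|^2\to\sum_{\alpha\notin\Lambda}|\widehat F(\alpha)|^2 .$$

Since $\mathcal G_{k,R,\rho}$ is a linear space, it suffices to approximate each $P_\alpha$ with $\ell\le k$. By density of polynomials, it suffices to approximate $\mathcal S(g_1,\dots,g_\ell,x,\dots,x)$, with $\alpha_0$ copies of $x$ and polynomials $g_i$ of mean zero. Let $R$ be at least $\alpha_0$ and every $\deg g_i$.

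Let $\xi_0,\dots,\xi_R$ be the poles. If $\Phi(z)$ is holomorphic near zero with values in $L^2$, and $0\le r\le R$, then

$$\frac1{R+1}\sum_{l=0}^R\xi_l^{\,r}\,\Phi(1/\xi_l)\ \longrightarrow\ [z^r]\Phi\qquad(\rho\to\infty), \tag{10}$$

where $[z^r]$ denotes the Taylor coefficient. Normalize the kernel to have mean one:

$$K_z(x)=\frac{(1-zx)^{-1}}{\langle(1-zx)^{-1},1\rangle}=1+\sum_{r\ge1}z^r\psi_r(x).$$

Each $\psi_r$ has mean zero, and $\psi_1=x$. Summing over $\ell$-tuples of distinct indices, set

$$T=\alpha_0!\,d^{-n/2}\sum_{\boldsymbol j}\ \prod_{i\le\ell}g_i(x_{j_i})\cdot[z^{\alpha_0}]\prod_{j\notin\boldsymbol j}K_z(x_j).$$

Apply (10) to $(1-zx_{j_i})^{-1}$ in each selected coordinate, and once to the product over the remaining coordinates. This shows that $\operatorname{dist}(T,\mathcal G_{k,R,\rho})\to0$ as $\rho\to\infty$.

Expanding the Taylor coefficient gives

$$T=\sum_{\nu=0}^{\alpha_0}\frac{\alpha_0!}{\nu!}\,d^{-(\alpha_0-\nu)/2}\sum_{\substack{r_1+\dots+r_\nu=\alpha_0\\ r_i\ge1}}\mathcal S(g_1,\dots,g_\ell,\psi_{r_1},\dots,\psi_{r_\nu}).$$

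The term $\nu=\alpha_0$ is the desired function. The others have norm $O(d^{-1/2})$ by (8). This proves Part 2.

If $m_d/d^k\to\infty$, then for each fixed $R$ and all large $d$, every $\mathcal G_{k,R,\rho}$ lies in $\Sigma_{m_d}$. Equation (4) follows. ∎

### A.3 A univariate converse

**Lemma A.1.** *There is an absolute integer $L\ge1$ such that, for all $g\in L^2_1$ and $n\ge1$, some $r\in\overline\Sigma_{n^{17}}$ satisfies $\|g-r\|^2\le L\,\tau_n(g)^2$. For $n=1$, one may take $r\in\Sigma_1$.*

Let $H^p$ denote the Hardy spaces of the disc. Write $(1-\zeta)^{-1/2}=\sum_i\gamma_i\zeta^i$. Let $\mathcal D$ be the space of analytic functions $\varphi=\sum_i\varphi_i\zeta^i$ with

$$\|\varphi\|_{\mathcal D}^2=\sum_i\frac{|\varphi_i|^2}{\gamma_i}\asymp\sum_i(1+i)^{1/2}|\varphi_i|^2\asymp|\varphi(0)|^2+\int_{|\zeta|<1}|\varphi'|^2(1-|\zeta|^2)^{1/2}\,dA. \tag{11}$$

Its reproducing kernel is $(1-\bar z\zeta)^{-1/2}$. We use two published results.

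* **Carathéodory–Fejér.** Let $c\in\mathbb C^{N+1}\setminus\{0\}$. Among bounded analytic functions on the disc whose first $N+1$ Taylor coefficients are $c$, exactly one has least supremum norm. It is a positive multiple of a Blaschke product $B_c$ of degree at most $N$.
* **Pekarskii (1985).** Let $1<p<\infty$, $\alpha>0$ and $1/\sigma=\alpha+1/p$. A function in the analytic Besov space $B^\alpha_\sigma$ has rational approximants of degree at most $N$ with $H^p$ error at most $C_{p,\alpha}N^{-\alpha}$ times its Besov norm. We need only $p=4$, $\alpha=1/4$, $\sigma=2$, for which $B^\alpha_\sigma=\mathcal D$.

*Proof.* **Transfer to the disc.** Put $z(u)=\tanh(u/2)$ and $\nu(u)=\cosh^{-1/2}(u/2)$. The map $z$ takes the strip bijectively onto the disc, and

$$\operatorname{sech}^{1/2}\frac{u-\bar v}2=\nu(u)\overline{\nu(v)}\,\big(1-z(u)\overline{z(v)}\big)^{-1/2}.$$

Comparing Gram kernels and using (7), we obtain bounded invertible maps $V:L^2_1\to H^2$ and $W:L^2(\omega)\to\mathcal D$ with

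$$Vk_u=\nu(u)^2(1-z(u)\zeta)^{-1},\qquad We^{\mathrm ius}=\nu(u)(1-z(u)\zeta)^{-1/2}.$$

Similarly, $(1-z\zeta)^{-1}\mapsto(1-z\zeta)^{-1/2}\otimes(1-z\zeta)^{-1/2}$ extends to an isometry $\mathcal H_0:H^2\to\mathcal D\otimes\mathcal D$. Testing on kernels shows that

$$\mathcal H_0^*(\varphi\otimes\psi)=\varphi\psi,\qquad \mathcal H_0V=(W\otimes W)\mathcal H .$$

Set $G=Vg$, and let $\tau$ be the distance from $\mathcal H_0G$ to the tensors of rank at most $n$. Then $\tau\lesssim\tau_n(g)$. It suffices to approximate $G$ within $O(\tau)$ by a limit of sums of $n^{17}$ kernels $(1-z\zeta)^{-1}$.

Any function $Q/\prod_{i\le N}(1-z_i\zeta)$ with $\deg Q<N$ and $|z_i|<1$ is a limit of sums of $N$ kernels. To see this, perturb the $z_i$ and take partial fractions.

**Blaschke multipliers.** Multiplication by $\zeta$ is bounded on $\mathcal D$. For a disc automorphism $b$, the map $\varphi\mapsto(b')^{1/4}\,\varphi\circ b$ is unitary on $\mathcal D$, by the transformation rule for the kernel. It conjugates the multiplication operator $M_\zeta$ to $M_b$, so $\|M_b\|\lesssim1$.

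For a product $B=b_1\cdots b_N$ of such factors, we have pointwise

$$|(B\varphi)'|\le|\varphi'|+\sum_i|b_i'\varphi|\le(N+1)|\varphi'|+\sum_i|(b_i\varphi)'|.$$

By (11), $\|M_B\|\lesssim N+1$.

**A first approximant.** Consider the symmetric bilinear form

$$X(\varphi,\psi)=\langle\varphi\psi,G\rangle_{H^2}=\langle\varphi\otimes\psi,\mathcal H_0G\rangle$$

on $\mathcal D$. There is an orthogonal projection $P$ of rank $n$ such that $X(P^\perp\cdot,\cdot)$ has Hilbert–Schmidt norm $\tau$.

Take $N=n^2$. The map $c\mapsto B_c$ is odd. It is continuous for locally uniform convergence, by normal families, uniqueness, and the fact that the least supremum norm is a norm of $c$. The multiplier bound then makes $c\mapsto B_c\varphi$ weakly continuous in $\mathcal D$.

Thus $c\mapsto PM_{B_c}P$ is an odd continuous map from the sphere $S^{2N+1}$ to $\mathbb R^{2N}$. By the Borsuk–Ulam theorem, some Blaschke product $B$ of degree at most $n^2$ satisfies $PM_BP=0$.

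Write $G=r_0+B\widetilde G$ with $r_0\perp BH^2$. Then $r_0$ is a limit of sums of $n^2$ kernels, and is a multiple of one kernel if $n=1$. Moreover,

$$\langle\varphi\psi,\widetilde G\rangle=\langle B\varphi\psi,G\rangle=X(P^\perp\varphi,M_B\psi)+X(P^\perp M_BP\varphi,\psi).$$

The form on the left has Hilbert–Schmidt norm $\|\widetilde G\|$. Therefore

$$\|G-r_0\|=\|\widetilde G\|\le2\|M_B\|\,\tau\lesssim n^2\tau .$$

This proves the lemma for $n=1$.

**Removing the factor $n^2$.** Let $n\ge2$ and $G_1=G-r_0$. The tensor $\mathcal H_0G_1$ is within $\tau$ of rank $n+n^2\le2n^2$. Truncate its singular-value expansion and apply $\mathcal H_0^*$. This gives unit vectors $\varphi_i,\psi_i\in\mathcal D$ and numbers $\sigma_i\ge0$ with

$$\Big\|G_1-\sum_{i\le2n^2}\sigma_i\varphi_i\psi_i\Big\|\le\tau,\qquad \sum_{i\le 2n^2}\sigma_i\le\sqrt2\,n\,\|G_1\|\lesssim n^3\tau .$$

Note that $\|\varphi\|_{H^4}^2=\|\mathcal H_0^*(\varphi\otimes\varphi)\|\le\|\varphi\|_{\mathcal D}^2$. Replace each $\varphi_i$ and $\psi_i$ by its Pekarskii approximant of degree $n^{12}$. By Hölder's inequality, each product changes by $O(n^{-3})$ in $H^2$.

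The resulting rational function has degree at most $4n^{14}$ and is within $O(\tau)$ of $G_1$. Adding $r_0$ gives a limit of sums of $4n^{14}+1+n^2\le n^{17}$ kernels. ∎

### A.4 Proof of the dimension-free characterization (Theorem 4.2)

The first inequality in (5) is (3). For the second, normalize $\|g_j\|=1$ and write $\tau=\tau_m(f)$. If $\tau^2\ge1/(4L)$, the zero approximant has squared error at most $4L\tau^2$. Assume from now on that $\tau^2<1/(4L)$.

**Spectral indices.** Let $I_1,\dots,I_d$ be independent with $\mathbb P(I_j=i)=\lambda_i(g_j)$. Let $A\subset\mathbb N^d$ consist of the $m$ most probable values of $\boldsymbol I$, with ties broken in favor of smaller coordinate sum. Then $\mathbb P(\boldsymbol I\notin A)=\tau^2$. The set $A$ is downward closed, so $\prod_ji_j\le m$ for every $\boldsymbol i\in A$.

Let $n_j$ be the least $n\ge1$ with $\mathbb P(I_j>n)\le1/(2L)$. Then $\mathbb P(I_j\ge n_j)\ge1/(2L)$. Put

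$$S=\sum_j\log n_j,\qquad Y=\sum_j\mathbf 1\{I_j\ge n_j\}\log n_j .$$

We always have $Y\le S$, and $Y\le\log m$ when $\boldsymbol I\in A$. Hence

$$\frac S{2L}\le\mathbb EY\le\log m+\frac S{4L},\qquad\text{so}\qquad\prod_jn_j\le m^{4L}. \tag{12}$$

**Approximation indices.** Let $r_{j,n}$ be the approximant to $g_j$ from Lemma A.1. Let $Q_{j,n}$ be the orthogonal projection onto $\operatorname{span}(r_{j,1},\dots,r_{j,n})$, with $Q_{j,0}=0$. The vectors $g_{j,n}=(Q_{j,n}-Q_{j,n-1})g_j$ are orthogonal and sum to $g_j$.

Let $J_1,\dots,J_d$ be independent with $\mathbb P(J_j=n)=\|g_{j,n}\|^2$. Fix $n\ge n_j$ and put $y=\mathbb P(I_j>n)\le1/(2L)$. Lemma A.1 and the bound $1-e^{-t}\ge t/2$ on $[0,1]$ give

$$\mathbb P(J_j>n)\le Ly\le1-(1-y)^{2L}.$$

Let $\boldsymbol I^{(1)},\dots,\boldsymbol I^{(2L)}$ be independent copies of $\boldsymbol I$, and let $\vee$ denote the coordinatewise maximum. The last inequality says that each $J_j$ is stochastically dominated by the $j$th coordinate of

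$$\boldsymbol M=\boldsymbol n\vee\boldsymbol I^{(1)}\vee\dots\vee\boldsymbol I^{(2L)}.$$

Both vectors have independent coordinates, so they can be coupled with $\boldsymbol J\le\boldsymbol M$.

**The sparse grid.** Let $A'$ be the set of $\boldsymbol i\in\mathbb N^d$ such that $\boldsymbol i\le\boldsymbol n\vee\boldsymbol a_1\vee\dots\vee\boldsymbol a_{2L}$ for some $\boldsymbol a_1,\dots,\boldsymbol a_{2L}\in A$. Set

$$T=\sum_{\boldsymbol i\in A'}\prod_jg_{j,i_j}(x_j).$$

By orthogonality, the coupling and a union bound,

$$\|f-T\|^2=\mathbb P(\boldsymbol J\notin A')\le2L\,\tau^2 .$$

By (12), $A'$ is a union of at most $m^{2L}$ boxes, each with at most $m^{6L}$ points. Thus $|A'|\le m^{8L}$, and $\prod_ji_j\le m^{6L}$ on $A'$.

Since $A'$ is downward closed, $T$ is a linear combination of the products $\prod_jr_{j,i_j}(x_j)$ with $\boldsymbol i\in A'$. Each is a limit of sums of $\prod_ji_j^{17}\le m^{102L}$ features. Hence $T\in\overline\Sigma_{m^{110L}}$, and (5) holds with $C=110L$.

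**Necessity of both losses.** Take $f_d=g^{\otimes d}$ with $g=e^{\mathrm i\delta p}$ and $\delta=\theta/\sqrt d$, where $p$ is the quadratic of Section 5. Then $f_d=e^{\mathrm i\theta Z_1}$ for $h_1=p$. The squared Hermite coefficients of this profile are the probabilities of a Poisson variable $\operatorname{Poi}(\theta^2)$.

Fix $k\ge0$ and let $m=(d+1)^k$. Since $m^a=o(d^{\lfloor ak\rfloor+1})$, Theorem 4.1 gives

$$\liminf_dE_{\lfloor m^a\rfloor}(f_d)^2\ge\mathbb P\big(\operatorname{Poi}(\theta^2)>ak\big).$$

On the other hand, (6) gives

$$\mathcal Hg=(1+\mathrm i\delta\beta)\otimes(1+\mathrm i\delta\beta)-\mathrm i\delta\tfrac{\sqrt5}4\,e\otimes e+O(\delta^2).$$

So $\mathbb P(I_j\ge2)\le(1+o(1))\,5\theta^2/(16d)$ and $\mathbb P(I_j\ge3)=O(d^{-2})$. At most $m$ vectors in $\{1,2\}^d$ have $k$ or fewer twos. The Poisson limit theorem now yields

$$\limsup_d\tau_m(f_d)^2\le\mathbb P\big(\operatorname{Poi}(5\theta^2/16)>k\big).$$

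The assumed inequality therefore implies, for all $\theta$ and $k$,

$$\mathbb P\big(\operatorname{Poi}(\theta^2)>ak\big)\le b^2\,\mathbb P\big(\operatorname{Poi}(5\theta^2/16)>k\big).$$

Taking $k=0$ and $\theta\to0$ gives $b^2\ge16/5$. If $a<16/5$, take $\theta^2=ck$ with $a<c<16/5$. As $k\to\infty$, the left side tends to one and the right side to zero, a contradiction. ∎

### A.5 Proofs of the corollaries

*Proof of Corollary 4.3.* Let $M_d(\varepsilon)=\min\{m:\tau_m(g^{\otimes d})\le\varepsilon\}$. This is the least size of a set that contains $\boldsymbol I$ with probability at least $1-\varepsilon^2$. By the law of large numbers,

$$d^{-1}\sum_j\log\frac1{\lambda_{I_j}(g)}\to\operatorname{Ent}(g)$$

in probability, also when the entropy is infinite. Counting typical sequences, as in Shannon's source coding theorem, gives $d^{-1}\log M_d(\varepsilon)\to\operatorname{Ent}(g)$ for each $0<\varepsilon<1$. The stated bounds follow because (5) gives

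$$M_d(\varepsilon)\le N_d(\varepsilon)\le M_d(\varepsilon/C)^C .$$

Finally, $\operatorname{Ent}(g)=0$ means $\tau_1(g)=0$. By Proposition 3.1 and Lemma A.1, this is equivalent to $g\in\Sigma_1$. ∎

*Proof of Corollary 5.1.* An affine change of each coordinate preserves the dictionary and turns $u^\star$ into a multiple of $g^{\otimes d}$, where $g=\sqrt2\cos(\pi x/2)$. Direct integration gives

$$c_0=\langle g,1\rangle=\frac{2\sqrt2}\pi=0.90031\ldots,\qquad c_2=\langle g,p\rangle=\sqrt{10}\Big(\frac2\pi-\frac{24}{\pi^3}\Big)=-0.43455\ldots$$

The remainder $g-c_0-c_2p$ has norm $(1-c_0^2-c_2^2)^{1/2}<0.0245$.

Compress $\mathcal Hg$ to the orthonormal pair $(1,e)$. Since $k_u(-x)=k_{-u}(x)$, the map $U$ preserves parity, so the off-diagonal entries vanish. The first diagonal entry is $c_0$. By (6), the second has modulus at least

$$\tfrac{\sqrt5}4|c_2|-0.0245>0.218 .$$

Compression does not increase singular values. Thus $\lambda_1(g)>0.81$ and $\lambda_2(g)>0.047$, which gives $\lambda_1(g)<0.953$. The entropy is at least the binary entropy of $\lambda_1(g)$, so

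$$\operatorname{Ent}(g)\ge-0.047\log0.047-0.953\log0.953>0.189>\log1.2 .$$

Corollary 4.3 now gives the field bound.

For the residual, the $r$th derivative of a univariate kernel lies in $\overline\Sigma_{r+1}$, by divided differences in the pole. If $T\in\Sigma_m$, then $\Delta^2T$ is a limit of sums of

$$\Big(5d+9\binom d2\Big)m\le5d^2m$$

features. Since $\operatorname{Ent}(g)>\log1.2$ strictly, Corollary 4.3 also applies to $d^{-2}\Delta^2T_d$. ∎
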